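# Effective Dimension and the Certification of Excess Risk in Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang bounded the excess risk of a kernel predictor by a multiple of its empirical excess risk plus a remainder $d/n$, where $d$ is an effective dimension. We ask how small the remainder can be when any statistic may be used to bound, within a factor $c$, the excess risk of one predictor fixed in advance. The kernel is any bounded kernel, the loss is strongly convex with a Lipschitz derivative, and the bound must hold for all distributions.

Over the unit ball, the optimal remainder has the form $\sqrt d/n$ once $c$ exceeds a local condition number of the loss. For least squares and logistic regression this covers every $c>1$, and the worst case rate improves from $n^{-1/2}$ to $n^{-2/3}$. For asymmetric least squares with condition number $\alpha$ there is a sharp threshold: the improvement holds for $c>\alpha$, while for $c<\alpha$ no statistic beats $d/n$ by more than a logarithm. Over the worst convex subset of the ball, $d/n$ is optimal up to a constant for every $c>1$.

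## 1 Introduction

A predictor $p$ is judged by its risk $L(p)=Ef(p(x),y)$, where $f$ is a loss function and $(x,y)$ has an unknown distribution $P$. Given a model class $\Omega$ that contains $p$, we would like to tell from $n\ge2$ independent examples how much is left to gain. That is, we would like to bound the excess risk
$$\mathcal E_\Omega(p)=\sup_{q\in\Omega}E\,[f(p(x),y)-f(q(x),y)].$$

We work in the setting of Zhang [16]. Let $H$ be a separable reproducing kernel Hilbert space with measurable feature map $\phi_x$, so that $p(x)=p\cdot\phi_x$. We scale the kernel so that $\sup_xK(x,x)=1$. The class $\Omega$ is a closed convex subset of the unit ball $B$. Writing $f'$ for the derivative in the first argument, we assume
$$0<2c_l\le\frac{f'(u,y)-f'(v,y)}{u-v}\le2c_u\quad(u\ne v),\qquad |f'(u,y)|\le G\quad(|u|\le1).\tag{1}$$
The condition number is $\alpha=c_u/c_l$. For lower bounds we also assume that $f'(0,\cdot)$ takes both signs.

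Least squares with $y\in[-1,1]$ is an example. So is logistic regression, if we continue the loss outside $[-1,1]$ by its second order Taylor polynomials at $\pm1$; this changes no risk on $B$. A third example is asymmetric least squares, the loss of expectile regression:
$$f(u,y)=\alpha(u-y)_+^2+(u-y)_-^2,\qquad y\in[-1,1].\tag{2}$$
Constants, including those in $\lesssim$ and $\asymp$, may depend on the loss and on the factor $c$ below. They do not depend on the kernel, the predictor or $n$.

Let $\Sigma=E\phi_x\phi_x^T$ and $Q_\lambda=(\Sigma+\lambda I)^{-1}$, and write $\|h\|_A^2=h\cdot Ah$. The effective dimension at scale $\lambda$ is $D_\lambda=E\|\phi_x\|_{Q_\lambda}^2$. Let $D^*(\lambda)$ be its supremum over all input distributions. We define two rates by
$$r_n=\frac{D^*(r_n)}{n},\qquad s_n=\frac{\sqrt{D^*(s_n)}}{n},$$
and put $d_n=nr_n$. Appendix A shows that they are well defined, also for real $n$. By [16, Corollary 3.1], any estimator $\hat p\in\Omega$ satisfies
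$$\mathcal E_\Omega(\hat p)\le4\alpha\big[\hat L(\hat p)-\min_\Omega\hat L\big]+Cr_n\tag{3}$$
with probability at least $0.95$, where $\hat L$ is the empirical risk. That result is stated for twice differentiable losses, but its proof uses only consequences of (1).

The right hand side of (3) never falls below order $r_n$, even at an optimal predictor. Our aim is to decide whether some other function of the data can do better.

**Definition 1.1** Fix $p\in\Omega$ independently of the sample. A statistic $U$ is a *$(c,\Delta)$-certificate* for $p$ if, for every $P$, with probability at least $0.9$,
$$\mathcal E_\Omega(p)\le U\le c\,\mathcal E_\Omega(p)+\Delta .$$
Let $\Delta_n(c,\Omega)$ be the infimum of those $\Delta$ for which every $p\in\Omega$ has such a certificate.

The answer involves a local condition number $\alpha_0\in[1,\alpha]$, defined in Section 2. It equals $1$ for least squares and logistic regression, and it equals $\alpha$ for the loss (2). We prove the following for every kernel.

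- If $c>\alpha_0$, then $\Delta_n(c,B)\asymp s_n$.
- For the loss (2) and $1<c<\alpha$, we have $r_n/\ln(e+d_n)\lesssim\Delta_n(c,B)\lesssim r_n$.
- For every $c>1$, we have $\sup_\Omega\Delta_n(c,\Omega)\asymp r_n$.

Learning over $B$ to accuracy $\epsilon$ takes on the order of $D^*(\epsilon)/\epsilon$ examples. Above the threshold, certification takes only $\sqrt{D^*(\epsilon)}/\epsilon$. In the other two cases it is essentially as hard as learning.

Upper confidence bounds based on the empirical optimality gap are standard in stochastic programming [12], and the cost of verification relative to learning is studied in [4]. The rate $\sqrt d/n$ is classical for quadratic problems, such as Gaussian signal detection [5] and estimation of explained variance [3, 8]. The closest work is by Kong and Valiant [8]. In a different normalization, which allows fewer examples than dimensions, they treat the squared loss and a well-specified logistic model with Gaussian inputs. They name more general losses as an open direction. Our upper bound covers all losses satisfying (1), with no model for the inputs or labels and with the norm constraint possibly active.

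On the negative side, certain convex cones are known to be as hard to test as to estimate, up to logarithms [2, 7]. Our third result is an analogue with no logarithmic loss. We know of no earlier result that locates a threshold in the approximation factor. The lower bounds use random signs [5], moment matching [7, 10], soft covering [15] and restricted invertibility [13]. The quantity $D^*$ is studied in [6], and an effective dimension lower bound for bandits with general kernels appears in [11].

## 2 Local decomposition of the loss function

By (1), the Bregman distance $d_f(v,u;y)=f(u,y)-f(v,y)-f'(v,y)(u-v)$ lies between $c_l(u-v)^2$ and $c_u(u-v)^2$. Replacing it by a quadratic therefore costs a factor $\alpha$. We shall make this replacement only near $u=v$, where it can cost much less.

**Definition 2.1** Let $q_{v,y}(u)=(f'(v+u,y)-f'(v,y))/u$. The local condition number of $f$ is
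$$\alpha_0=\lim_{\delta\to0}\ \sup_{v,y}\ \sup_{0<|u|,|u'|\le\delta}\frac{q_{v,y}(u)}{q_{v,y}(u')}.$$

If $f''$ is uniformly continuous in its first argument, uniformly in $y$, then $\alpha_0=1$. For the loss (2), taking $v=y$ shows that $\alpha_0=\alpha$.

Fix $p\in B$ and $\gamma>\alpha_0$, and choose $\delta>0$ so that the supremum above is at most $\gamma$. In this section and the next, constants may depend on $\gamma$. For $z=(x,y)$ let
$$b_z(u)=d_f(p(x),p(x)+u;y),\qquad g=Ef'(p(x),y)\phi_x .$$
Then $\mathcal E_B(p)=\max_{h\in B-p}\{-g\cdot h-Eb_z(h(x))\}$.

**Lemma 2.1** Let $c_0=c_l/\gamma$. There are functions $\tilde b_z(u)=w_zu^2+\rho_z(u)$, not depending on $P$, with $w_z\in[c_l,c_u]$ and the following properties.

(a) The function $\tilde b_z(u)-c_0u^2$ is convex, and $\tilde b_z(u)\le c_uu^2$.

(b) The remainder $\rho_z$ vanishes on $[-\delta,\delta]$, and $|\rho_z'(u)|\le2c_u|u|$.

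(c) For $0<\tau\le1$ and all $u,v$, we have $|\rho_z(u+v)-\rho_z(u)|\le\tau u^2+C\tau^{-3}v^4$.

(d) The value $V=\max_{h\in B-p}\{-g\cdot h-E\tilde b_z(h(x))\}$ satisfies $\mathcal E_B(p)\le V\le\gamma\,\mathcal E_B(p)$.

**Proof** Let $w_z=\inf_{0<|u|\le\delta}b_z'(u)/(2u)$. Define $\tilde b_z$ by $\tilde b_z(0)=0$ and
$$\tilde b_z'(u)=\operatorname{median}\{\,b_z'(u/\gamma),\ 2w_zu,\ b_z'(u)\,\}.$$
All three functions vanish at zero and have difference quotients in $[2c_0,2c_u]$. The same then holds for their median, which gives (a) and the derivative bound in (b). For $0<|u|\le\delta$, the choice of $\delta$ gives $b_z'(u/\gamma)/u\le2w_z\le b_z'(u)/u$. The median is then $2w_zu$, which completes (b).

By (b), $|\rho_z'(t)|\le C\min(|t|^{3/2},|t|^3)$. Between $u$ and $u+v$ we have $|t|\le2\max(|u|,|v|)$. Hence the left hand side of (c) is at most $C(|u|^{3/2}|v|+v^4)$, and Young's inequality gives (c).

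Finally, $\tilde b_z'(u)$ lies between $b_z'(u/\gamma)$ and $b_z'(u)$, so
$$\gamma\, b_z(u/\gamma)\le\tilde b_z(u)\le b_z(u).$$
This gives (d), because $h/\gamma\in B-p$ whenever $h\in B-p$. $\square$

Part (c) is the reason for the construction. Noise added to the argument enters the remainder only through its fourth power. We also need to control the effect of the term $\tau u^2$ on a maximum.

**Lemma 2.2** Let $|\cdot|$ be a Hilbert seminorm. Suppose that $F$ attains its maximum $W$ on a convex set containing $0$, that $F(0)\ge0$, and that $F+c_0|\cdot|^2$ is concave. Then for $|t|\le c_0/2$,
$$\Big|\sup_h\{F(h)+t|h|^2\}-W\Big|\le2|t|W/c_0 .$$

**Proof** If $h_*$ is a maximizer, strong concavity gives $F(h)\le W-c_0|h-h_*|^2$. Taking $h=0$ shows that $c_0|h_*|^2\le W$. For $t\ge0$ use $|h|^2\le2|h-h_*|^2+2|h_*|^2$. For $t<0$ evaluate at $h_*$. $\square$

## 3 Fourth moment inequalities and upper bounds

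Let $\lambda>0$, $0<\tau\le1$ and $D=D_\lambda+1$. We work under the condition
$$n\lambda\ge\tau^{-2}\sqrt D .\tag{4}$$
Constants do not depend on $\lambda$ or $\tau$. We write $\hat E$ for an average over $n$ examples, and $Eh^2$ for $Eh(x)^2$.

The ratio inequality in [16] bounds an operator norm by a Hilbert–Schmidt norm, which in general requires $n\lambda\gtrsim D_\lambda$. With the Schatten 4-norm, (4) is enough. We also need to cover the non-quadratic remainder.

**Lemma 3.1** Under (4),
$$E\sup_{h\ne0}\frac{|(\hat E-E)w_zh(x)^2|}{Eh^2+\lambda\|h\|^2}\le C\tau,\qquad 
E\sup_{\|h\|\le2}\frac{|(\hat E-E)\tilde b_z(h(x))|}{Eh^2+\lambda}\le C\tau .$$

**Proof** Let $t\ge\lambda$, and let $(u_i,v_i)$ be i.i.d. pairs of Hilbert space vectors such that
$$\|u\|^2,\|v\|^2\le1/t,\qquad Euu^T\preceq I,\qquad Evv^T\preceq I,\qquad E\|u\|^2\le D .$$
Put $A=n^{-1}\sum_i\varepsilon_iu_iv_i^T$, with independent random signs $\varepsilon_i$. In the expansion of $E\operatorname{tr}(AA^T)^2$, only terms with paired indices survive. For $i\ne j$ these are
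$$E\|v_i\|^2\|v_j\|^2(u_i\cdot u_j)^2,\qquad E\|u_i\|^2\|u_j\|^2(v_i\cdot v_j)^2,\qquad E(u_i\cdot u_j)^2(v_i\cdot v_j)^2,$$
and each is at most $D/t^2$. A term with four equal indices is at most $D/t^3$. Since $nt\ge1$,
$$E\|A\|\le\big(4D/(nt)^2\big)^{1/4}\le\tau\sqrt{2\lambda/t}.\tag{5}$$
The first claim follows by symmetrization, with $t=\lambda$, $u=Q_\lambda^{1/2}\phi_x$ and $v=w_zu/c_u$.

The first claim also handles the quadratic part of $\tilde b_z$, so it remains to treat $\rho_z$. Let $H_t=\{h:\|h\|\le2,\ Eh^2\le t\}$. By Lemma 2.1(b), $\rho_z(u)$ is a $(c_u/\delta)$-Lipschitz function of $u^3$ that vanishes at zero. Symmetrization and the contraction principle [9, Theorem 4.12] give
$$E\sup_{H_t}|(\hat E-E)\rho_z(h(x))|\le C\,E\sup_{H_t}\Big|\frac1n\sum_i\varepsilon_ih(x_i)^3\Big| .$$
Let $\psi_x=\phi_x\otimes\phi_x$. Apply (5) with $u=Q_t^{1/2}\phi_x$ and $v=(E\psi_x\psi_x^T+tI)^{-1/2}\psi_x$. Since $h(x)^3=(h\cdot\phi_x)((h\otimes h)\cdot\psi_x)$, for $h\in H_t$ the last average is at most
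$$\|A\|\,(Eh^2+t\|h\|^2)^{1/2}(Eh^4+t\|h\|^4)^{1/2}\le10t\|A\|$$
in absolute value. Every $h$ with $\|h\|\le2$ lies in some $H_t$ with $t=2^k\lambda\le2(Eh^2+\lambda)$ and $k\ge0$. Dividing by $t$ and summing over $k$ gives the bound $C\tau\sum_k2^{-k/2}$. $\square$

The norm constraint will introduce a Lagrange multiplier. The next lemma shows that uniformity in the multiplier costs only a constant.

**Lemma 3.2** Let $\Gamma\succeq\lambda I$ be a bounded self-adjoint operator, and let $R_\mu=(\Gamma+\mu I)^{-1}$. Suppose that a random vector $\xi$ satisfies $E(\xi\cdot h)^4\le\beta^4\|h\|_\Gamma^4$ for all $h$. Then for all $v,q\in H$ and $t>0$,
$$E\sup\big\{(\xi\cdot(R_\mu v-q))^4:\ \mu\ge0,\ \|R_\mu v-q\|_\Gamma\le t\big\}\le C\beta^4t^4,$$
where an empty supremum is zero. In particular, $E\sup_{\mu\ge0}(\xi\cdot R_\mu v)^4\le C\beta^4\|v\|_{\Gamma^{-1}}^4$.

**Proof** The differences $R_\mu-R_\nu$ with $\mu<\nu$ are positive operators that commute with each other and with $\Gamma$. Hence increments of the path $R_\mu v$ have non-negative $\Gamma$-inner products, and squared distances are superadditive along the path. The set in question has diameter at most $2t$. Its packing number at distance $\eta$ is therefore at most $N(\eta)=1+4t^2/\eta^2$.

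By the chaining bound [14, Corollary 2.2.5], the $L_4$ norm of the oscillation of $\xi\cdot h$ over this set is at most $C\beta\int_0^{2t}N(\eta)^{1/4}d\eta\le C'\beta t$. The value at any one point has $L_4$ norm at most $\beta t$. For the last assertion, take $q=0$ and note that $\|R_\mu v\|_\Gamma\le\|v\|_{\Gamma^{-1}}$. $\square$

We can now define the statistic. Take three independent batches of $n$ examples. Let $\hat E$ be the average over the first. Let $g_1$ and $g_2$ be the averages of $f'(p(x),y)\phi_x$ over the other two. Put
$$\Gamma=\hat Ew_z\phi_x\phi_x^T+\lambda I,\qquad R_\mu=(\Gamma+\mu I)^{-1},$$
$$F_\mu(h;v)=-v\cdot h-\hat E\tilde b_z(h(x))-\lambda\|h\|^2-\mu(\|p+h\|^2-1),$$
$$T_\mu=\max_{h\in H}F_\mu\Big(h;\frac{g_1+g_2}2\Big)-\frac1{16}\|g_1-g_2\|_{R_\mu}^2,\qquad T=\inf_{\mu\ge0}T_\mu .$$
The subtracted term removes the gain that comes from fitting noise. Corrections of this kind are familiar for quadratic functionals [1]. The next theorem shows that a quadratic correction suffices even though the objective is not quadratic.

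**Theorem 3.1** There are constants $\tau_0>0$ and $C$, depending only on $f$ and $\gamma$, with the following property. If $\tau\le\tau_0$ and (4) holds, then with probability at least $0.9$,
$$|T-V|\le C\tau V+C\lambda .$$

**Proof** *The first batch.* By Markov's inequality, with probability at least $0.97$ both suprema in Lemma 3.1 are at most $C\tau$, and $\hat E\|\phi_x\|_{Q_\lambda}^2\le100D$. Fix such a batch. For small $\tau_0$, the bound on the first supremum gives
$$\Sigma+\lambda I\preceq C\Gamma,\qquad\text{and hence}\qquad\Gamma^{-1}\preceq CQ_\lambda .\tag{6}$$
Let $\hat V=\max_{h\in B-p}F_0(h;g)$. The bound on the second supremum and Lemma 2.2, with $|h|^2=Eh^2$, give
$$|\hat V-V|\le C\tau V+C\lambda .\tag{7}$$
Let $W_\mu=\max_{h\in H}F_\mu(h;g)$, so that $W_\mu\ge F_\mu(0;g)\ge0$. Since $h=-p$ is strictly feasible, Lagrange duality gives $\hat V=\inf_{\mu\ge0}W_\mu$.

*An identity for $T_\mu$.* Put $\xi_i=g_i-g$ and $\xi=(\xi_1+\xi_2)/2$, and define
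$$\zeta_\mu=-\tfrac12R_\mu\xi,\qquad h_\mu=-\tfrac12R_\mu(g+2\mu p)=R_\mu(\Gamma p-g/2)-p .$$
Expanding the definition of $F_\mu$, we have
$$F_\mu(h;v)=\mu(1-\|p\|^2)-(v+2\mu p)\cdot h-\|h\|_{\Gamma+\mu I}^2-\hat E\rho_z(h(x)).$$
Take $v=g+\xi$ and replace $h$ by $h+\zeta_\mu$. The terms $\xi\cdot h$ cancel, and we obtain
$$T_\mu=\max_h\Big\{F_\mu(h;g)-\hat E\big[\rho_z(h(x)+\zeta_\mu(x))-\rho_z(h(x))\big]\Big\}-\xi\cdot h_\mu+\tfrac14\,\xi_1\cdot R_\mu\xi_2 .$$
Lemma 2.1(c) and Lemma 2.2, now with $|h|^2=\hat Eh^2$, yield
$$|T_\mu-W_\mu|\le C\tau W_\mu+C\tau^{-3}\hat E\zeta_\mu(x)^4+|\xi\cdot h_\mu|+|\xi_1\cdot R_\mu\xi_2| .\tag{8}$$

*The three error terms.* Expectations of the error terms are over the last two batches. We have $Eh^4\le\|h\|^2Eh^2$ and $1/n\le\lambda$. Together with (6), this gives
$$E(\xi_i\cdot h)^4\le\frac{3G^4(Eh^2)^2}{n^2}+\frac{16G^4Eh^4}{n^3}\le\frac{C\|h\|_\Gamma^4}{n^2}.$$
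Thus Lemma 3.2 applies to $\xi_1$, $\xi_2$ and $\xi$, with $\beta=C/\sqrt n$.

First, apply it with $v=\phi_x$ for each input $x$ in the first batch. Since $\|\phi_x\|_{\Gamma^{-1}}^4\le C\|\phi_x\|_{Q_\lambda}^2/\lambda$,
$$E\sup_\mu\hat E\zeta_\mu(x)^4\le\frac{CD}{\lambda n^2}\le C\tau^4\lambda .$$

Second, apply it to $\xi_1$ with $v=\xi_2$ held fixed. Since $E\|\xi_2\|_{Q_\lambda}^2\le G^2D/n$,
$$E\sup_\mu|\xi_1\cdot R_\mu\xi_2|\le\frac{C\sqrt D}n\le C\tau^2\lambda .$$

Third, apply it to the path $h_\mu$ with $t=2^k\sqrt\lambda$, divide by $t^2$, and sum over $k\ge0$:
$$E\sup_\mu\frac{|\xi\cdot h_\mu|}{\|h_\mu\|_\Gamma^2+\lambda}\le\frac C{\sqrt{n\lambda}}\le C\tau .$$
Moreover, $\tilde b_z(u)\le\alpha w_zu^2$ implies $W_\mu\ge F_\mu(h_\mu/\alpha;g)\ge\|h_\mu\|_{\Gamma+\mu I}^2/\alpha$. Hence the last denominator is at most $\alpha W_\mu+\lambda$.

By Markov's inequality and (8), with conditional probability at least $0.97$,
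$$|T_\mu-W_\mu|\le C\tau(W_\mu+\lambda)\qquad\text{for all }\mu\ge0 .$$
For $C\tau<1$, taking infima gives $|T-\hat V|\le C\tau(\hat V+\lambda)$. Combining this with (7) proves the theorem. $\square$

**Corollary 3.1** If $c>\alpha_0$, then $\Delta_n(c,B)\lesssim s_n$.

**Proof** Choose $\gamma\in(\alpha_0,c)$. With $C$ from Theorem 3.1, choose $\tau\le\tau_0$ so that $C\tau<1$ and $\gamma(1+C\tau)/(1-C\tau)\le c$. For $n\ge3$, use batches of size $\lfloor n/3\rfloor\ge n/5$ and take $\lambda=10\tau^{-2}s_n$. By Proposition A.1,
$$D_\lambda+1\le3D^*(s_n)=3n^2s_n^2,$$
so (4) holds at this batch size for every $P$. By Lemma 2.1(d), $U=(T+C\lambda)/(1-C\tau)$ is the required certificate. For $n=2$ take $U=2G$. $\square$

For a general class or a smaller factor, one can learn a competitor and compare it with $p$.

**Proposition 3.1** For every $\Omega$ and every $c>1$, we have $\Delta_n(c,\Omega)\lesssim r_n$.

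**Proof** Let $\hat p$ minimize the empirical risk over $\Omega$ on $\lceil n/2\rceil$ examples. By (3), $\mathcal E_\Omega(\hat p)\le Cr_n$ with probability at least $0.95$. Let $T'$ be the average of $f(p(x),y)-f(\hat p(x),y)$ over the remaining examples. Its conditional mean is $\mathcal E_\Omega(p)-\mathcal E_\Omega(\hat p)$.

If $p_\Omega$ minimizes the risk over $\Omega$, strong convexity gives $c_lE(q-p_\Omega)^2\le\mathcal E_\Omega(q)$ for all $q\in\Omega$. So the conditional variance of $T'$ is at most $C(\mathcal E_\Omega(p)+\mathcal E_\Omega(\hat p))/n$. By Chebyshev's inequality, for any $\eta\in(0,1)$,
$$|T'-\mathcal E_\Omega(p)|\le\eta\,\mathcal E_\Omega(p)+Cr_n/\eta$$
with probability at least $0.9$. Take $U=(T'+Cr_n/\eta)/(1-\eta)$, where $(1+\eta)/(1-\eta)=c$. $\square$

## 4 Lower bounds

The lower bounds for certificates all use $p=0$. Given $\lambda\in(0,1)$, let $m=\lceil D^*(\lambda)/8\rceil$. On $\mathbb R^m$ write $\langle u,v\rangle_m=m^{-1}\sum_ju_jv_j$, with norm $|\cdot|_m$. Proposition A.2 provides inputs $x_1,\dots,x_m$ such that every vector $v$ with $|v|_m^2\le\lambda$ is the vector of values of some function in $B$. We use the same letter for a function and its vector of values.

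Let $Z(y)=-f'(0,y)$. Choose a finitely supported label distribution $\pi$ under which $Z$ has mean zero and variance $\sigma^2>0$. For $\theta\in\mathbb R^m$ with $|\theta_j|\le\sigma^2/G$, let $P_\theta$ have $x$ uniform on the $m$ inputs and
$$P_\theta(y\mid x_j)=\pi(y)\big(1+\theta_jZ(y)/\sigma^2\big).$$
Then $E_\theta[Z\mid x_j]=\theta_j$, so
$$L(0)-L(h)=\langle\theta,h\rangle_m-E_\theta\, d_f(0,h(x);y).\tag{9}$$
The likelihood ratios $\Lambda_\theta=dP_\theta^n/dP_0^n$ satisfy
$$E_0\Lambda_\theta\Lambda_{\theta'}=\big(1+\langle\theta,\theta'\rangle_m/\sigma^2\big)^n.\tag{10}$$
Throughout this section, $\kappa>0$ is a sufficiently small constant.

**Lemma 4.1** Suppose that two priors on $\theta$ induce sample distributions at total variation distance at most $1/2$. Suppose also that $\mathcal E_\Omega(0)\le e_0$ under the first and $\mathcal E_\Omega(0)\ge e_1$ under the second, each with prior probability at least $0.9$. Then $\Delta_n(c,\Omega)\ge e_1-ce_0$.

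**Proof** For a certificate with $\Delta<e_1-ce_0$, the event $U\ge e_1$ would have probability at most $0.2$ under the first mixture and at least $0.8$ under the second. $\square$

We begin by showing that Corollary 3.1 is optimal.

**Theorem 4.1** For every $c\ge1$, we have $\Delta_n(c,B)\gtrsim s_n$.

**Proof** Take $\lambda=s_n$, so that $m\ge n^2s_n^2/8$. Compare $\theta=0$ with $\theta=a\varepsilon$, where $\varepsilon$ is uniform on $\{\pm1\}^m$ and $a^2=\kappa s_n$. By (10), the chi-square divergence satisfies
$$1+\chi^2\le\exp\frac{n^2a^4}{2m\sigma^4}\le\exp\frac{4\kappa^2}{\sigma^4}.$$
For small $\kappa$ the total variation distance is therefore at most $1/2$. By (9), the excess risk is zero when $\theta=0$. When $\theta=a\varepsilon$, the choice $h=\theta/(2c_u)$ shows that it is at least $a^2/(4c_u)$. Apply Lemma 4.1. $\square$

Under the loss (2), negative coordinates of $\theta$ can contribute almost $\alpha$ times as much excess risk as positive ones. To exploit the whole factor, we need a random variable whose second moment comes almost entirely from its positive part, but which is hard to distinguish from its negative.

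**Lemma 4.2** Let $0<\eta<1$, let $\ell\ge1$ be an integer, and put $t_0=\eta^2/(96\ell)$. There is a random variable $\Theta\in[-1,1]$ whose odd moments of order at most $\ell$ vanish, and such that
$$E\Theta_+^2\ge t_0^2/2,\qquad E\Theta_-^2\le\eta t_0^2/2,\qquad E\Theta^2\le t_0^2 .$$

**Proof** Let $t_1=\eta/(16\ell)$. Consider functions $F(t)=A/t+q(t)$, where $q$ is an odd polynomial of degree at most $\ell$. Suppose that $|F|\le1$ on $[t_0,1]$, and let $R=\max_{[-1,1]}|q|$.

Bernstein's inequality $|q'(t)|\le\ell R/\sqrt{1-t^2}$ gives $|q(t)|\le2\ell Rt$ on $[0,1/2]$. In particular $|q|\le R/4$ on $[0,t_0]$, and so $|A|/t_0\le1+R/4$. It follows that $|q|\le2+R/4$ on $[t_0,1]$. Hence $R\le4$ and $|A|\le2t_0$, and
$$|F(t_1)|\le2t_0/t_1+8\ell t_1\le\eta .$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu=\nu_+-\nu_-$ on $[t_0,1]$, of total variation at most $\eta$, such that $F(t_1)=\int F\,d\nu$ for all functions of this form. Give $\Theta$ the measure $\frac12t_0^2t^{-2}(\delta_{t_1}+\nu_-)$ on the positive axis, and the reflection of $\frac12t_0^2t^{-2}\nu_+$ on the negative axis. These have total mass at most $(1+\eta)/2$; put the remaining mass at zero.

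Taking $F(t)=t^{k-2}$ shows that $E\Theta^k=0$ for odd $k\le\ell$. The second moment bounds follow directly from the definition. $\square$

**Theorem 4.2** For asymmetric least squares (2) and $1\le c<\alpha$, let $N=n\ln(e+d_n)$. Then
$$\Delta_n(c,B)\gtrsim r_N\ge\frac{r_n}{\ln(e+d_n)} .$$

**Proof** The second inequality follows from $d_N\ge d_n$. For the first, take $\lambda=r_N$. If $m$ is bounded by a constant, then $r_N\lesssim1/n\lesssim s_n$, and Theorem 4.1 applies. We may therefore assume that $m$ exceeds any given constant.

Since $c<\alpha$, we can fix $\eta\in(0,1)$ such that
$$\frac{1-\eta}{1+\eta\alpha}>c\Big(\frac{1+\eta}{(1-\eta)\alpha}+2\eta\Big).\tag{11}$$
Here $Z(0)=0$, $Z(1)=2$ and $Z(-1)=-2\alpha$. Let $\pi$ give these labels the masses $1-\eta$, $\eta\alpha/(1+\alpha)$ and $\eta/(1+\alpha)$.

*The excess risk.* Under every $P_\theta$, the label is zero with conditional probability $1-\eta$. Hence the conditional mean of $d_f(0,u;y)$ is at least $(1-\eta)\alpha u^2$ for $u\ge0$. For $u\le0$ it lies between $u^2$ and $(1+\eta\alpha)u^2$. Whenever $|\theta|_m^2\le\lambda$, (9) therefore gives
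$$\frac{|\theta_-|_m^2}{1+\eta\alpha}\le4\,\mathcal E_B(0)\le\frac{|\theta_+|_m^2}{(1-\eta)\alpha}+|\theta_-|_m^2 .\tag{12}$$
For the upper bound, maximize in each coordinate separately. For the lower bound, use $h=-\theta_-/(2(1+\eta\alpha))$.

*The priors.* Let $\ell=\lceil\ln m\rceil$ and $M^2=\kappa\ell^2\lambda$. Let $\Theta_1,\dots,\Theta_m$ be independent copies of the variable in Lemma 4.2. The two priors are $\theta_j=M\Theta_j$ and $\theta_j=-M\Theta_j$. Since $m\le D^*(\lambda)\le1/\lambda$, we have $M\le\sigma^2/G$ for large $m$, so both are admissible.

Put $A=E\Theta_+^2\in[t_0^2/2,t_0^2]$. The averages of $(\Theta_j)_+^2$ and of $(\Theta_j)_-^2$ have variance at most $t_0^2/m$, and $mt_0^2\to\infty$. For large $m$, with probability at least $0.9$, the first average is within $\eta A$ of $A$ and the second is at most $2\eta A$. On this event $|\theta|_m^2\le4M^2t_0^2\le\lambda$. By (12), we may use
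$$e_0=\frac{M^2A}4\Big(\frac{1+\eta}{(1-\eta)\alpha}+2\eta\Big),\qquad e_1=\frac{M^2A}4\cdot\frac{1-\eta}{1+\eta\alpha}$$
in Lemma 4.1. By (11), $e_1-ce_0\gtrsim M^2t_0^2\gtrsim\lambda$.

*The distance between the mixtures.* Since $m\le d_N\le d_n\ln(e+d_n)$, we have $\ell\le3\ln(e+d_n)$. Together with $m\ge N\lambda/8$, this gives $nM^2/m\le24\kappa\ell$.

Condition on the inputs, which have the same distribution under both mixtures. Labels at different inputs are then independent. Suppose that $x_j$ occurs $k$ times. The density of its labels with respect to $\pi^k$ is $\sum_i(E\theta_j^i)S_i$, where $S_i$ is the $i$-th elementary symmetric polynomial in the $k$ values of $Z/\sigma^2$. The $S_i$ are orthogonal under $\pi^k$, and $ES_i^2=\binom ki\sigma^{-2i}$.

The two priors have the same moments up to order $\ell$. So the total variation distance at $x_j$ is at most
$$\Big(\sum_{i>\ell}\binom ki(M/\sigma)^{2i}\Big)^{1/2}.$$
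The count $k$ is binomial, so $E\binom ki\le(en/(mi))^i$. By Jensen's inequality, the distance between the two mixtures is at most
$$m\Big(\sum_{i>\ell}(24e\kappa/\sigma^2)^i\Big)^{1/2}\le me^{-2\ell}\le1/m,$$
provided that $24e\kappa/\sigma^2\le e^{-4}$. Lemma 4.1 completes the proof. $\square$

The same threshold occurs among the twice differentiable losses of [16]. Take labels $(y,\epsilon)$ with $0<\epsilon\le1$ and the loss $\psi_\epsilon(u-y)$. Here $\psi_\epsilon(0)=\psi_\epsilon'(0)=0$, and $\psi_\epsilon''$ is continuous, rises linearly from $2$ to $2\alpha$ on $[0,\epsilon]$, and is constant on either side. As $\epsilon\to0$, this loss converges to (2) uniformly for $u,y\in[-1,1]$. A certificate for it thus yields one for (2) with an arbitrarily small increase in $\Delta$, so Theorem 4.2 carries over.

For general convex classes, no value of $c$ permits an improvement.

**Theorem 4.3** For every $n$ and $c\ge1$, there is a closed convex set $\Omega\subseteq B$ containing $0$ such that $\Delta_n(c,\Omega)\gtrsim r_n$.

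**Proof** Take $\lambda=r_n$. If $m$ is bounded, use $\Omega=B$ and Theorem 4.1. Otherwise let $k=\lfloor m/2\rfloor\ge m/3$ and $a^2=\kappa r_n$. For $\varepsilon\in\{\pm1\}^k$ put $\theta(\varepsilon)=a(\varepsilon,\mathbf 1_k)$, appending a zero if $m$ is odd.

Draw $J=\lceil e^{k/16}\rceil$ independent uniform sign vectors $\varepsilon^1,\dots,\varepsilon^J$. Let $\bar\Lambda$ be the average of $\Lambda_{\theta(\varepsilon)}$ over all $\varepsilon$. By (10) and $na^2\le24\kappa k$,
$$E\,E_0\Big(\frac1J\sum_i\Lambda_{\theta(\varepsilon^i)}-\bar\Lambda\Big)^2\le\frac{e^{na^2/\sigma^2}}J\le e^{-k/32}.$$
Fix a list for which the inner expectation is at most $e^{-k/32}$. The uniform priors on this list and on all sign vectors then induce mixtures at distance at most $1/2$. Define
$$\Omega=\{h\in B:\ \langle\theta(\varepsilon^i),h\rangle_m\le0\text{ for all }i\le J\}.$$
By (9), $\mathcal E_\Omega(0)=0$ under the first prior.

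Under the second prior, Hoeffding's inequality shows that $\varepsilon\cdot\varepsilon^i\le k/2$ for all $i$ with probability at least $1-Je^{-k/8}\ge0.9$. For such an $\varepsilon$, take a function in $B$ with values
$$h=\frac a{12c_u}\big(\varepsilon,-\tfrac12\mathbf 1_k\big).$$
It satisfies all the constraints, and $\langle\theta(\varepsilon),h\rangle_m\ge a^2/(72c_u)$. By (9), $\mathcal E_\Omega(0)\ge a^2/(144c_u)$. Apply Lemma 4.1 with $e_0=0$. $\square$

For comparison, Assouad's standard argument shows that $r_n$ is the optimal rate of learning for every kernel.

**Proposition 4.1** For every estimator $\hat p\in B$, there is a distribution under which $\mathcal E_B(\hat p)\gtrsim r_n$ with probability at least $1/7$.

**Proof** Take $\lambda=r_n$ and $\theta=a\varepsilon$, with uniform signs and $a^2=\kappa r_n$. The conditional risk at each $x_j$ has a minimizer of size at most $a/(2c_l)$, so one function in $B$ attains all these minima. A prediction $u$ with $\theta_ju\le0$ loses at least $a^2/(4c_u)$ relative to the minimum.

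Flipping one sign changes $P_\theta$ by at most $2a^2/(m\sigma^2)$ in squared Hellinger distance. It therefore changes $P_\theta^n$ by at most $4\sqrt\kappa/\sigma\le1/2$ in total variation. Thus the expected fraction of indices with $\theta_j\hat p(x_j)\le0$ is at least $1/4$. This fraction is then at least $1/8$ with probability at least $1/7$. $\square$

This explains why $p$ is fixed in advance in Corollary 3.1. Minimizing a certificate that is valid for all predictors at once would give a learning algorithm.

## 5 Examples

We return to the four examples of [16]. In each, $r_n$ is the rate of learning over $B$, and $s_n$ is the rate of certification for $c>\alpha_0$.

### The worst case

For the linear kernel on the unit ball of $\ell_2$, the uniform distribution on $k$ orthonormal vectors has $D_\lambda=k/(1+k\lambda)$. Hence $D^*(\lambda)=1/\lambda$, the largest possible value, and
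$$r_n=n^{-1/2},\qquad s_n=n^{-2/3}.$$
For logistic regression, the excess risk of a fixed predictor can be certified within one percent with remainder $O(n^{-2/3})$. For the loss (2) with $\alpha=2$, the optimal remainder is of order $n^{-2/3}$ at $c=2.01$. At $c=1.99$ it is at least of order $(n\ln n)^{-1/2}$.

### Finite dimension

For the linear kernel on the unit ball of $\mathbb R^k$, concavity in the eigenvalues gives $D^*(\lambda)=k/(1+k\lambda)$. Therefore
$$r_n\asymp\min(k/n,\ n^{-1/2}),\qquad s_n\asymp\min(\sqrt k/n,\ n^{-2/3}).$$

### Periodic splines

For the periodic spline kernel of smoothness $q>1/2$, we have $D^*(\lambda)\asymp\lambda^{-1/(2q)}$ for $\lambda\le1$, with constants depending on $q$. The upper bound is in [16], and the uniform distribution on the circle attains this order. Thus
$$r_n\asymp n^{-2q/(2q+1)},\qquad s_n\asymp n^{-4q/(4q+1)}.$$
The second is the squared separation rate of Gaussian signal detection [5]. Here it holds for every input distribution, every predictor in $B$ and every loss satisfying our assumptions.

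### The exponential kernel

Let $K(x,x')=\exp(xx'-1)$ on $[-1,1]$. Its feature vectors are those of a Gaussian kernel multiplied by scalars in $[e^{-1/2},1]$. The two-sided Gaussian estimate of [6] therefore gives $D^*(\lambda)\asymp\ln(1/\lambda)/\ln\ln(1/\lambda)$ as $\lambda\to0$. For large $n$,
$$r_n\asymp\frac1n\cdot\frac{\ln n}{\ln\ln n},\qquad s_n\asymp\frac1n\sqrt{\frac{\ln n}{\ln\ln n}} .$$

## 6 Conclusion

Zhang's bound allows an arbitrary convex class and any loss with a bounded condition number. Either kind of generality can force its remainder, even for a single fixed predictor and an arbitrary statistic. The worst convex class forces it up to a constant. The jump in curvature of asymmetric least squares forces it up to a logarithm whenever $c<\alpha$. Over the ball and above the local condition number, the effective dimension can be replaced by its square root, and no further improvement is possible.

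We have not determined the correct logarithmic factor below the threshold, or the rate at $c=\alpha_0$. We have also not shown that $\alpha_0$ is the exact threshold for every individual loss with discontinuous curvature.

## A Properties of the maximal effective dimension

**Proposition A.1** The function $D^*$ is continuous and non-increasing, and $1/(1+\lambda)\le D^*(\lambda)\le1/\lambda$. For real $n\ge2$, the rates are uniquely defined and satisfy
$$\frac1{2n}\le r_n\le n^{-1/2},\qquad\frac1{\sqrt2\,n}\le s_n\le n^{-2/3}.$$
Moreover, $r_n$ is non-increasing in $n$ and $d_n$ is non-decreasing.

**Proof** We have $D_\lambda=\sum_i\lambda_i/(\lambda_i+\lambda)$, where the eigenvalues $\lambda_i$ of $\Sigma$ sum to at most one. This gives the upper bound on $D^*$, and point masses give the lower bound. It also shows that $D^*(\lambda)$ is non-increasing and $\lambda D^*(\lambda)$ is non-decreasing, which together imply continuity. The remaining claims follow from the defining equations. $\square$

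**Proposition A.2** Let $0<\lambda<1$ and $m=\lceil D^*(\lambda)/8\rceil$. There are inputs $x_1,\dots,x_m$ whose kernel matrix satisfies $\mathbf K\succeq\lambda mI$. Consequently, every $v\in\mathbb R^m$ with $|v|_m^2\le\lambda$ is interpolated by a function in $B$.

**Proof** If $m=1$, choose $x_1$ with $K(x_1,x_1)\ge\lambda$. Otherwise $D^*(\lambda)>8$, and so $D^*(\lambda)>4m$. The quantity $D_\lambda$ is continuous in the trace norm of $\Sigma$. By the law of large numbers in that norm, some uniform distribution on a finite list of $N$ inputs has $D_\lambda>4m$.

We use the restricted invertibility theorem of Spielman and Srivastava [13] in the following form. A nonzero matrix $A$ with $N$ columns has $\lfloor\|A\|_F^2/(4\|A\|^2)\rfloor$ columns whose Gram matrix is at least $\|A\|_F^2I/(4N)$.

Let the columns of $A$ be the vectors $Q_\lambda^{1/2}\phi_x$ for $x$ in the list. Then $\|A\|^2\le N$ and $\|A\|_F^2=ND_\lambda$. We obtain $m$ columns with Gram matrix at least $mI$. Since $Q_\lambda\preceq I/\lambda$, the corresponding kernel matrix is at least $\lambda mI$. The interpolant of least norm has squared norm $v^T\mathbf K^{-1}v\le|v|_m^2/\lambda$. $\square$
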